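# On Efficient Changes-in-Changes Estimation without a Rate for the Treatment Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Tchetgen Tchetgen (2025) gave an efficient changes-in-changes estimator of the average treatment effect on the treated with continuous covariates. Their theorem requires that the quantile-quantile bridge and the treatment odds both be estimated faster than $n^{-1/4}$, and that the odds be differentiable in the outcome. In a Hölder model with bounded densities, we remove both requirements on the odds and determine what is needed instead. Let the bridge be $s$-smooth in $p$ covariates, and let the control outcome densities and the odds be $a$- and $\kappa$-Hölder in the outcome. Only the bridge need be continuous in the covariates. Put $\tau=\min\{1,2a,a+\kappa\}$. If $2\tau s>p$, we construct an efficient estimator with uniformly valid confidence intervals. If $2\tau s<p$, no estimator is uniformly root-$n$ consistent. The minimax exponent is $\min\{1/2,\ s/p,\ (1+\tau)s/(2s+p)\}$.

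## 1 Introduction

Can a treatment effect be estimated efficiently from panel data when treatment assignment is too irregular to be learned? Consider the study of mass shootings and county vote shares by Sun and Tchetgen Tchetgen (2025), hereafter ST. It is plausible that the change in vote shares between two elections varies smoothly with county characteristics. It is harder to believe that the odds of a shooting can be estimated accurately.

The changes-in-changes (CiC) method of Athey and Imbens (2006) describes the change between periods by a quantile-quantile map $\gamma$, called the bridge. ST derived the efficient influence function for the average treatment effect on the treated (ATT). It involves $\gamma$ and an odds function $\nu$. Their main asymptotic result, Theorem 4, gives efficiency and valid confidence intervals under three conditions:

1. $\|\hat\gamma-\gamma\|=o(n^{-1/4})$;
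2. $\|\hat\nu-\nu\|=o(n^{-1/4})$;
3. $\nu$ and its estimates have a bounded derivative in the outcome.

If $\gamma$ is $s$-smooth in $p$ covariates, the classical optimal rate is $n^{-s/(2s+p)}$ (Stone, 1982). The first condition then amounts to $s>p/2$.

Our first contribution is an estimator that needs neither the second condition nor the third. We assume compact supports and densities bounded above and below. When the control outcome densities are Lipschitz in the outcome, the estimator is efficient for every $s>p/2$. The odds may be any measurable function bounded away from zero and infinity. The covariate density and the two outcome distributions may be discontinuous in the covariates.

Our second contribution is the exact trade-off between smoothness in the covariates and smoothness in the outcome. The table gives special cases. In each row, uniform root-$n$ estimation is impossible below the threshold.

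| Control densities, in the outcome | Odds, in the outcome | Efficient estimation |
|---|---|---|
| Lipschitz | bounded | $s>p/2$ |
| $1/2$-Hölder | $1/2$-Hölder | $s>p/2$ |
| $a$-Hölder, $0<a\le1$ | bounded | $s>p/(2a)$ |
| $a$-Hölder, $0<a\le1/2$ | Lipschitz | $s>p/(4a)$ |
| bounded | Lipschitz | no finite $s$ suffices |

We also find the minimax exponent below the threshold.

### 1.1 Related Literature

The closest work is ST, from which we take the identification formula and the influence function. Melly and Santangelo (2015) and Chen (2026) include covariates in CiC through semiparametric regression models. Chhor et al. (2026) weaken the conditions for the plug-in estimator without covariates. Escanciano and Gazzei (2026) debias general functionals of conditional distributions under remainder conditions on the estimated nuisances. We know of no earlier minimax exponent for the CiC ATT with nonparametric covariates, and no efficiency result for it with unrestricted odds.

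Our arguments draw on three lines of work.

- *Bias correction beyond first order.* For mean-type functionals, a sufficiently smooth regression is known to compensate for a poorly estimated weight (Robins et al., 2008; Liu et al., 2017; Newey and Robins, 2018; Hirshberg and Wager, 2021). We borrow the series expansion of an inverse Gram matrix, the use of independent samples for different factors, and the truncation of products across resolutions. Zhang, Liu and Zhang (2026) extend higher-order estimators to quantile effects under unconfoundedness, with smoothness of the propensity score and outcome density in the covariates.
- *Smooth contrasts of rough distributions.* Givens et al. (2024) observed that a conditional quantile-quantile map can be smoother than either distribution. They estimate the map itself from a contrast of distribution functions.
- *Lower bounds from mixtures.* We use moment matching, due to Lepski, Nemirovski and Spokoiny (1999), on cellwise mixtures as in Robins et al. (2009). Aronow and Lopatto (2026) and Hou and Li (2026) give lower bounds under rough designs for other targets.

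## 2 Setting and Notation

We observe $n$ independent copies of $W=(Y_0,Y_1,A,L)$ with law $P$. Here $Y_t\in[0,1]$ is the outcome at time $t$, $A\in\{0,1\}$ is the treatment, and $L\in[0,1]^p$ is the covariate vector. With potential outcomes $Y_t^{(0)}$ and $Y_t^{(1)}$, the ATT is
$$\theta=\mathbb E\{Y_1^{(1)}-Y_1^{(0)}\mid A=1\}.$$

Let $\pi=\Pr(A=1)$. Write $f_t(\cdot\mid l)$ and $F_t(\cdot\mid l)$ for the density and distribution function of $Y_t$ given $A=0,L=l$. Define $\lambda$ by $\Pr(A=0,L\in dl)=\lambda(l)\,dl$, and put
$$\gamma(y,l)=F_1^{-1}\{F_0(y\mid l)\mid l\},\qquad \omega(y,l)=\frac{\Pr(A=1\mid Y_0=y,L=l)}{\Pr(A=0\mid Y_0=y,L=l)},\qquad g=\lambda f_0\,\omega .$$
Thus $g$ is the density of $(Y_0,L)$ on the event $A=1$. The odds function of ST is given by $\nu\{\gamma(y,l),l\}=\omega(y,l)$.

A subscript $y$ denotes a section, as in $g_y=g(y,\cdot)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on $[0,1]^p$. For $u>0$, the $C^u$ norm bounds the derivatives up to order $\lceil u\rceil-1$ and the Hölder constants of the highest ones, with exponent $u-\lceil u\rceil+1$. In particular, $C^1$ means Lipschitz. By convention, $C^0$ means bounded and measurable. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or $P$.

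## 3 Identification

The first assumption collects Assumptions 1–3 of ST.

**Assumption 1 (Causal model).** We have $Y_t=Y_t^{(A)}$ and $Y_0^{(1)}=Y_0^{(0)}$. There is a latent variable $U$ such that, given $(L,U)$:

- (a) each $Y_t^{(0)}$ is continuously distributed and independent of $A$;
- (b) the treatment probability is bounded away from zero and one;
- (c) $Y_1^{(0)}$ has the law of $\tilde\gamma(Y_0^{(0)},L)$, for a fixed function $\tilde\gamma$ nondecreasing in its first argument.

Theorem 1 of ST states that, under Assumption 1,
$$\theta=\mathbb E\{Y_1-\gamma(Y_0,L)\mid A=1\}.\tag{1}$$
We study this functional. Fix $s>0$, $a,\kappa\in[0,1]$ and $B>1$.

**Assumption 2 (Boundedness).** The functions $\lambda,f_0,f_1,\omega$ take values in $[1/B,B]$, and $\operatorname{Var}\{Y_1-\gamma(Y_0,L)\mid A=1\}\ge1/B$.

**Assumption 3 (Smoothness).**

- (a) For every $y$, $\|\gamma(y,\cdot)\|_{C^s}\le B$.
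- (b) For every $l$ and $t=0,1$, $\|f_t(\cdot\mid l)\|_{C^a}\le B$ and $\|\omega(\cdot,l)\|_{C^\kappa}\le B$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 2 and 3, and let $\Gamma$ be the set of their bridges. Each member of $\Gamma$ is an increasing bijection of $[0,1]$ in $y$. Its derivative $f_0/f_1(\gamma)$ lies in $[B^{-2},B^2]$ and is bounded in $C^a$. Hence $\Gamma$ is totally bounded in the supremum norm.

The differentiability condition of ST corresponds to $\kappa=1$. The choice $\kappa=0$ imposes no smoothness on the odds. Define
$$\tau=\min\{1,2a,a+\kappa\},\qquad b=\tau-a,\qquad r=\min\Big\{\frac sp,\ \frac{(1+\tau)s}{2s+p}\Big\}.\tag{2}$$
Note that $b=\min\{1-a,a,\kappa\}\le1/2$.

**Example 1 (Transformation model).** Consider the following case of Example 1 of ST:
$$Y_t^{(0)}=\operatorname{expit}\{k_t(L)+m(U,L)+\varepsilon_t\},$$
where the errors are standard logistic and independent of $(A,L,U)$. Let $k_0$, $k_1$ and $m$ be bounded and measurable. Let the covariate density be bounded above and below, and let the treatment probability be bounded away from zero and one.

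Given $(L,U)$, the outcome density has the form $e^{-v}(1-y+ye^{-v})^{-2}$ with $v$ bounded. So Assumption 3(b) holds with $a=\kappa=1$. The bridge is
$$\gamma(y,l)=\operatorname{expit}\{\operatorname{logit}y+k_1(l)-k_0(l)\}.$$
Assumption 3(a) therefore requires smoothness only of the trend $k_1-k_0$.

## 4 Estimation

We first rewrite the influence function, then construct the estimator and state its properties. Proofs are in the Supplementary Material.

### 4.1 Efficient Influence Function

By Theorem 2 of ST, the efficient influence function for (1) in the nonparametric model is
$$\mathbb{IF}(W)=\frac A\pi\{Y_1-\gamma(Y_0,L)-\theta\}+\frac{1-A}\pi\int_{Y_1}^{\gamma(Y_0,L)}\nu(x,L)\,dx .$$
As in ST, we call an estimator efficient if it has this influence function. Put $\sigma^2=\mathbb E\,\mathbb{IF}(W)^2$.

For $\tilde\gamma\in\Gamma$ and a weight $\tilde\alpha$, define
$$Z_y(W;\tilde\gamma)=(1-A)\big[\mathbb 1\{Y_0\le y\}-\mathbb 1\{Y_1\le\tilde\gamma(y,L)\}\big],$$
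$$\psi(W;\tilde\gamma,\tilde\alpha)=A\{Y_1-\tilde\gamma(Y_0,L)\}-\int_0^1\tilde\alpha(y,L)\,Z_y(W;\tilde\gamma)\,dy .$$
Let $\alpha^*=\omega\,\partial_y\gamma=g/\{\lambda f_1(\gamma)\}$. The substitution $x=\gamma(y,L)$ gives
$$\psi(W;\gamma,\alpha^*)-A\theta=\pi\,\mathbb{IF}(W).\tag{3}$$

Over $\mathcal P$, the weight $\alpha^*$ cannot be estimated at any uniform rate. We will instead build a random weight whose expectation nearly solves $\lambda f_1(\gamma)\alpha=g$ when tested against smooth functions of $l$.

This equation contains the conditional density $f_1$, which may be arbitrarily rough in $l$. A small covariate cell holds too few observations to resolve that density finely in the outcome. We therefore begin with small cells and wide outcome windows, and proceed to large cells and narrow windows. When $b>0$, we also correct for the curvature of $F_1$.

### 4.2 Debiased Semiparametric Estimator

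Fix an integer $R\ge3$, on which constants may depend, and set
$$N=n^{1-1/R},\qquad \delta=N^{-s/(2s+p)},\qquad M=\lceil\log^2n\rceil,\qquad m=\lfloor n/\log^3n\rfloor .$$
A *batch* is a set of $m$ observations used nowhere else. Each use of $\mathbb P_m$ denotes the average over a new batch. That batch is shared across all values of $y$, $l$ and any function arguments.

For $x\in(0,1]$, let $[x]$ be the smallest number $2^{-j}$ that is at least $x$. For such a side length $h$, partition $[0,1]^p$ into cubes of side $h$. Let $V_h$ be the space of functions that are polynomials of degree less than $s$ on each cube. Let $\Pi_h$ be the orthogonal projection onto $V_h$, with kernel $K_h$.

Given a pilot $\hat\gamma$ and $\epsilon\in(0,1]$, put
$$J_{y,\epsilon}(W)=\frac{1-A}{\epsilon}\,\mathbb 1\{0\le Y_1-(1-\epsilon)\hat\gamma(y,L)\le\epsilon\}.$$
This outcome window has length $\epsilon$, lies in $[0,1]$ and contains $\hat\gamma(y,L)$.

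A *level* is a pair $(h,\epsilon)$ with $h^{-p}\epsilon^{-1}\le N$. Given a list of at most $R$ levels and an input function $\phi$, start from $u_0=0$. At each level in turn, take $M$ steps of
$$u_i=u_{i-1}+B^{-2}\big[\Pi_h\phi-\mathbb P_m\{J_{y,\epsilon}\,u_{i-1}(L)K_h(\cdot,L)\}\big].\tag{4}$$
The output is the last iterate. It is linear in $\phi$.

Finally, let $k$ be a smooth even probability density supported in $[-1/2,1/2]$. Let $\mathcal K=2k-k*k$ be its twicing kernel (see Newey, Hsieh and Robins, 2004). Write $k_e=e^{-1}k(\cdot/e)$ and $\mathcal K_e=e^{-1}\mathcal K(\cdot/e)$.

**Algorithm 1 (Estimator and confidence interval).**

1. *Pilot.* With $h=[\delta^{1/s}]$, let $\hat\gamma$ minimize
$$\sup_{y,l}\big|\mathbb P_m\{Z_y(W;\tilde\gamma)K_h(l,L)\}\big|$$
over a finite subset of $\Gamma$ that is $\delta$-dense in the supremum norm. Write $Z_y=Z_y(W;\hat\gamma)$.

2. *Weights.* Put $\epsilon_j=\delta^{2j/R}$ and $h_j=[(N\epsilon_j)^{-1/p}]$. Let $\hat T_y\phi$ be the output of (4) for the levels $(h_j,\epsilon_j)$, $j=1,\dots,R-1$. For each observation $i$ in a new batch $\mathcal B$, set $t_i=\hat T_{Y_{0i}}K_{h_1}(\cdot,L_i)$.

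3. *Curvature.* If $b=0$, set $Z_y^+=Z_y$. Otherwise put $c=(1-1/R)\min(b,s/p)$. For $i=1,\dots,R$, let $h_i'=[\delta^{(1+ci/R)/s}]$. Let $v_{i,y}$ be the output of (4) for the single level $(h_i',\delta)$ and the input $\mathbb P_m\{Z_yK_{h_i'}(\cdot,L)\}$. Construct copies $v'_{i,y}$ from new batches. With $v_{0,y}=v'_{0,y}=0$, set
$$\hat q_y=\sum_{i=1}^R(v_{i,y}-v_{i-1,y})\,v'_{R-i,y},\qquad Z_y^+=Z_y-\tfrac12H_y\,\hat q_y(L),$$
where
$$H_y=(1-A)\,\mathbb 1\{\delta\le\hat\gamma(y,L)\le1-\delta\}\,\mathcal K_\delta'\{\hat\gamma(y,L)-Y_1\}.$$

4. *Estimate.* Let $\mathbb P'$ be the average over the $n'$ unused observations. Compute
$$\hat\psi(W)=A\{Y_1-\hat\gamma(Y_0,L)\}-\frac1m\sum_{i\in\mathcal B}A_i\,t_i(L)\,Z^+_{Y_{0i}}(W),$$
$$\hat\theta=\frac{\mathbb P'\hat\psi}{\mathbb P'A},\qquad \hat\sigma^2=\frac{\mathbb P'(\hat\psi-A\hat\theta)^2}{(\mathbb P'A)^2}.$$
For nominal coverage $1-\eta$, report $\mathrm{CI}_{n,\eta}=\hat\theta\pm z_{\eta/2}\hat\sigma/\sqrt{n'}$, where $z_{\eta/2}$ is the upper $\eta/2$ standard normal quantile.

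The algorithm uses $O(M)$ batches, so $n'/n\to1$.

### 4.3 Asymptotic Properties

Write $P\hat\psi$ for the integral of $\hat\psi$ over a new observation $W$.

**Lemma 1 (Bias Structure).** With probability tending to one uniformly over $\mathcal P$, $\|\hat\gamma-\gamma\|_\infty\lesssim\delta$. Conditionally on any such pilot, there is a nonrandom function $\alpha$ with $\|\alpha\|_\infty\lesssim1$ for which the following hold uniformly:

- (a) $\mathbb E\{\hat\psi(W)-\psi(W;\hat\gamma,\alpha)\}^2\to0$;
- (b) $\mathbb E(P\hat\psi-\pi\theta)^2=O(n^{-2r+4/R})+o(n^{-1})$;
- (c) $\|\alpha_y-\alpha_y^*\|\lesssim\|(I-\Pi_{h_1})\alpha_y^*\|+\epsilon_1^a+\delta^a$ for every $y$.

The bound in (b) does not involve the distance between $\alpha$ and $\alpha^*$. This is why no rate for the odds is needed. By (2), $r>1/2$ holds exactly when $2\tau s>p$, which leads to the main result.

**Theorem 1 (Asymptotic Properties).** Suppose $2\tau s>p$, and choose $R$ with $r-2/R>1/2$. Then Algorithm 1 has the following properties.

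- (a) *Root-$n$ consistency:* $\hat\theta-\theta=O_P(n^{-1/2})$ uniformly over $\mathcal P$.
- (b) *Efficiency:* for every $P\in\mathcal P$,
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\mathbb{IF}(W_i)+o_P(1)\ \rightsquigarrow\ \mathcal N(0,\sigma^2).$$
- (c) *Variance estimation:* $\hat\sigma^2\to\sigma^2$ in probability for every $P\in\mathcal P$.
- (d) *Uniform coverage:* $\sup_{P\in\mathcal P}|\Pr_P(\theta\in\mathrm{CI}_{n,\eta})-(1-\eta)|\to0$.

Parts (b) and (c) are uniform over any subclass on which $\omega$ ranges in a totally bounded subset of $L^2([0,1]^{p+1})$.

The last statement covers Hölder balls for $\omega$ of any positive order. Parts (a) and (d) need no such restriction.

The next theorem shows that the threshold cannot be lowered.

**Theorem 2 (Minimax Exponent).** Let $s>0$ and $a,\kappa\in[0,1]$ be arbitrary.

- (a) Uniformly over $\mathcal P$, $\hat\theta-\theta=O_P(n^{-1/2}+n^{-r+2/R})$.
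- (b) Suppose $B$ exceeds a constant depending on $(s,p)$. Then, for every $\xi>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}\ \Pr_P\big\{|\tilde\theta-\theta|\ge n^{-\min(r,1/2)-\xi}\big\}\ge\tfrac12,$$
where the infimum is over all estimators. This remains true if the supremum is restricted to laws generated by causal models satisfying Assumption 1.

Since $R$ is arbitrary, the minimax exponent is
$$\min\Big\{\frac12,\ \frac sp,\ \frac{(1+\tau)s}{2s+p}\Big\}.$$
In particular, no estimator is uniformly root-$n$ consistent when $2\tau s<p$.

**Remark 1.** Smoothness of the odds in the outcome helps only up to order $a$. The lower bound responsible for the term $2a$ in $\tau$ uses laws whose odds are constant in the outcome. Thus, when the outcome densities are rough, the differentiability condition of ST cannot replace their rate condition on $\hat\nu$.

## 5 Discussion

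Efficient CiC inference does not require an accurate estimate of the treatment odds. With Lipschitz outcome densities, it needs only the smoothness already required to estimate the bridge faster than $n^{-1/4}$. With rougher densities the threshold rises to $p/(2\tau)$, and the increase is unavoidable.

Our improvement on Theorem 4 of ST is within the Hölder model of Assumptions 2 and 3. Their theorem also applies when the nuisance rates come from other structure, such as sparsity, and it does not assume bounded densities. Our estimator uses the constants defining $\mathcal P$, and its pilot and tuning were chosen for the proofs. We make no claim about its finite-sample performance. The boundary case $2\tau s=p$, subpolynomial factors in the minimax rate, and adaptation to unknown smoothness remain open.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

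Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

Chen, Z. (2026). Changes-in-changes with a continuous treatment. arXiv:2612.32154.

Chhor, J., D'Haultfœuille, X., L'Hour, J. and Mugnier, M. (2026). Asymptotic properties of empirical quantile-based estimators. arXiv:2607.00219.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Givens, J., Reeve, H. W. J., Liu, S. and Reluga, K. (2024). Conditional outcome equivalence: a quantile alternative to CATE. arXiv:2410.12454.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

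Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Melly, B. and Santangelo, G. (2015). The changes-in-changes model with covariates. Working paper.

Newey, W. K., Hsieh, F. and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72, 947–962.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

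Sun, J. and Tchetgen Tchetgen, E. J. (2025). On a debiased and semiparametric efficient changes-in-changes estimator. arXiv:2507.07228.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

## Supplementary Material

## S1 Proofs

Throughout, $n$ is large. The tuning constants satisfy
$$N=\delta^{-2-p/s},\qquad N^{-s/p}=\delta^{1+2s/p},\qquad M/m\asymp n^{-1}\log^5n,\qquad MN/m\to0 .$$

We use the following standard properties of piecewise polynomials. The kernel $K_h(l,l')$ vanishes unless $l$ and $l'$ share a cube. It satisfies $|K_h|\lesssim h^{-p}$ and $\|K_h(\cdot,l)\|^2=K_h(l,l)$. The projection $\Pi_h$ is bounded on every $L^q$, $1\le q\le\infty$, and $\|\phi-\Pi_h\phi\|_\infty\lesssim h^s\|\phi\|_{C^s}$. All norms on polynomials of a fixed degree are equivalent. Hence an operator on $V_h$ that acts separately on each cube has comparable norms on all $L^q$, uniformly in $h$.

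For a weight $w$ with values in $[B^{-2},B^2]$, let $S=(\Pi_hw\Pi_h)^{-1}\Pi_h$, with the inverse taken on $V_h$. Then $S$ is bounded on every $L^q$, $\Pi_hwS=\Pi_h$, and $Sw$ is the identity on $V_h$. Consequently
$$\|S(w\phi)-\phi\|_q\lesssim\|\phi-\Pi_h\phi\|_q.\tag{S1}$$

### S1.1 Lemma S1

**Lemma S1 (Pilot).** With probability tending to one uniformly over $\mathcal P$, $\|\hat\gamma-\gamma\|_\infty\lesssim\delta$.

*Proof.* Let $h=[\delta^{1/s}]$. The population version of the criterion in Step 1 is
$$\mathcal D(\tilde\gamma)=\sup_y\big\|\Pi_h\big[\lambda\{F_1(\gamma_y)-F_1(\tilde\gamma_y)\}\big]\big\|_\infty .$$
The function in square brackets equals $w(\gamma_y-\tilde\gamma_y)$ for some $w$ with values in $[B^{-2},B^2]$. By (S1),
$$\mathcal D(\tilde\gamma)\lesssim\|\gamma-\tilde\gamma\|_\infty\lesssim\mathcal D(\tilde\gamma)+\delta .$$
Some candidate lies within $\delta$ of $\gamma$. It therefore suffices to show that the empirical criterion is within $O(\delta)$ of $\mathcal D$, uniformly on $\Gamma$.

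On a cube $\mathcal C$, the function $K_h(l,\cdot)$ is a combination of rescaled monomials $\varphi$ with values in $[0,1]$ and coefficients $O(h^{-p})$. So we need
$$\big|(\mathbb P_m-P)\big[(1-A)\varphi(L)\mathbb 1\{L\in\mathcal C,\ Y_t\le\phi(L)\}\big]\big|\lesssim h^p\delta$$
uniformly in $t$, $\mathcal C$, $\varphi$ and $\|\phi\|_{C^s}\le B$.

By Taylor's theorem, each such $\phi$ is bracketed on $\mathcal C$ by two polynomials that are $O(\delta)$ apart. They can be taken from a fixed set of size $\delta^{-O(1)}$. Since $f_t\le B$, the expectations at the two brackets differ by $O(h^p\delta)$. For a fixed polynomial, the summands are bounded and have variance $O(h^p)$. By Bernstein's inequality, a deviation of $h^p\delta$ has probability at most $2\exp(-mh^p\delta^2/C)\le2\exp\{-m/(CN)\}$. A union bound over polynomially many events completes the proof. ∎

Through Section S1.4 we condition on a pilot satisfying this bound. Define
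$$\Delta=\gamma-\hat\gamma,\qquad D=\lambda\{F_1(\gamma)-F_1(\hat\gamma)\},\qquad w=\lambda f_1(\hat\gamma),$$
$$w^\epsilon=\lambda\int_0^1f_1\{(1-\epsilon)\hat\gamma+\epsilon x\}\,dx .$$
For a function $\phi$ of $l$,
$$P\{Z_y\phi(L)\}=\langle D_y,\phi\rangle,\qquad P\{J_{y,\epsilon}\phi(L)\}=\langle w_y^\epsilon,\phi\rangle,\qquad P\{J_{y,\epsilon}^2\phi(L)^2\}\lesssim\|\phi\|^2/\epsilon .$$
The weights $w$ and $w^\epsilon$ lie in $[B^{-2},B^2]$ and are bounded in $C^a$ as functions of $y$. Moreover,
$$\|w^\epsilon-w\|_\infty\lesssim\epsilon^a,\qquad\|D-w\Delta\|_\infty\lesssim\delta^{1+a}.\tag{S2}$$

### S1.2 Lemma S2

Fix $y$ and any list of at most $R$ levels. Let $w_j$ be the weight $w_y^\epsilon$ at the $j$th level, and let $\Pi_j$ and $S_j$ be the corresponding operators. Let $\hat T\phi$ be the output of (4), and put $\bar T=\mathbb E\hat T$. Let $T\phi$ be the last term of the recursion
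$$\alpha_0=0,\qquad\alpha_j=\alpha_{j-1}+S_j(\phi-w_j\alpha_{j-1}).\tag{S3}$$

**Lemma S2 (The recursion).** Let $\epsilon_{\min}$ be the smallest window in the list, and let $\chi$ be a nonrandom function.

- (a) On every $L^q$, the operators $T$ and $\bar T$ have norm $O(1)$, and $\bar T-T$ has norm $O(n^{-2})$.
- (b) $\mathbb E\|(\hat T-\bar T)\phi\|^2\lesssim(MN/m)\|\phi\|^2$.
- (c) $\operatorname{Var}\langle\hat T\phi,\chi\rangle\lesssim M(m\epsilon_{\min})^{-1}\|\phi\|^2\|\chi\|_\infty^2$.
- (d) Suppose there is one level $(h,\epsilon)$. Let $\phi$ be random and independent of the batches, with $\sup_l\mathbb E\phi(l)^2\le\Sigma$. Then
$$\sup_l\mathbb E(\hat T\phi)(l)^2\lesssim\Sigma,\qquad\mathbb E\langle(\hat T-\bar T)\phi,\chi\rangle^2\lesssim\frac{M\Sigma}{m\epsilon}\|\chi\|^2 .$$

*Proof.* Let $G_j$ be the restriction of $I-B^{-2}\Pi_jw_j$ to the range of $\Pi_j$. It is symmetric, acts separately on each cube, and has spectrum in $[0,1-B^{-4}]$. Thus $G_j^i$ has norm $O\{(1-B^{-4})^i\}$ on every $L^q$.

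If the mean iterate enters level $j$ at $u$, then after $i$ steps it equals $u+(I-G_j^i)S_j(\phi-w_ju)$. Comparing this with (S3) at $i=M$ proves (a).

We also have
$$(I-B^{-2}\Pi_jw_j)^i=I-S_jw_j+G_j^iS_jw_j .$$
Let $\Phi_{k,i}$ be the product of the operators $I-B^{-2}\Pi_jw_j$ over steps $i+1,\dots,k$. It consists of at most $R$ such powers, so it is bounded on every $L^q$. The same then holds for its adjoint.

Let $\zeta_i=-B^{-2}(\mathbb P_m-P)\{J_{y,\epsilon}u_{i-1}(L)K_h(\cdot,L)\}$, where $(h,\epsilon)$ is the level of step $i$. These are martingale differences, and
$$u_k-\mathbb Eu_k=\sum_{i\le k}\Phi_{k,i}\zeta_i,\qquad\mathbb E\|\zeta_i\|^2\lesssim\frac{h^{-p}}{m\epsilon}\,\mathbb E\|u_{i-1}\|^2\le\frac Nm\,\mathbb E\|u_{i-1}\|^2 .$$
By orthogonality,
$$\max_k\mathbb E\|u_k\|^2\lesssim\|\phi\|^2+(MN/m)\max_k\mathbb E\|u_k\|^2 .$$
The maximum is finite and $MN/m\to0$, so the maximum is $O(\|\phi\|^2)$. This proves (b).

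Similarly,
$$\mathbb E\langle\Phi_{k,i}\zeta_i,\chi\rangle^2\lesssim\frac1{m\epsilon}\int\mathbb E\{u_{i-1}(l)^2\}\,(\Pi_h\Phi_{k,i}^*\chi)(l)^2\,dl.\tag{S4}$$
Bound the last factor by $C\|\chi\|_\infty^2$ and sum over $i$ to obtain (c).

With one level, the recursion acts separately on each cube $\mathcal C$. Applying the second-moment bound to $\phi\mathbb 1_{\mathcal C}$, conditionally on $\phi$, gives $\mathbb E\|u_i\mathbb 1_{\mathcal C}\|^2\lesssim h^p\Sigma$. Norm equivalence gives $\sup_l\mathbb Eu_i(l)^2\lesssim\Sigma$. Substituting this in (S4) proves (d). ∎

### S1.3 Lemma S3

For $b>0$, define $\beta$ by $P\{H_y\phi(L)\}=\langle\beta_y,\phi\rangle$. Explicitly,
$$\beta=\lambda\,\mathbb 1\{\delta\le\hat\gamma\le1-\delta\}\,(\mathcal K_\delta'*f_1)(\hat\gamma).$$
Since $\int\mathcal K'=0$, we have $\|\beta\|_\infty\lesssim\delta^{a-1}$. The next lemma shows that, after the quadratic term is removed, integration over $y$ improves (S2) by a factor $\delta^b$, up to a logarithm.

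**Lemma S3 (Curvature).** Let $b>0$ and $\|u\|_{C^b[0,1]}\lesssim1$. Uniformly in $l$,
$$\Big|\int_0^1u(y)\big(D-w\Delta-\tfrac12\beta\Delta^2\big)(y,l)\,dy\Big|\lesssim\delta^{1+\tau}\log(1/\delta).$$

*Proof.* Here $0<b\le a<1$ and $\tau=a+b\le1$. Fix $l$ and omit the bounded factor $\lambda(l)$.

Extend $f=f_1(\cdot\mid l)$ to $\mathbb R$ by its endpoint values, and let $F$ be its antiderivative. Define $\mathcal G_e\phi=\phi-k_e*\phi$ and $F^{[e]}=\mathcal K_e*F=F-\mathcal G_e^2F$. Since $k$ is even,
$$\|\mathcal G_eF\|_\infty\lesssim e^{1+a},\qquad\|\mathcal G_ef\|_\infty\lesssim e^a .$$

(I) *A modulus bound.* For $z\in[0,1]$, let $\gamma^z=\hat\gamma+z\Delta$. This is a bijection of $[0,1]$ whose derivative lies in $[B^{-2},B^2]$ and is bounded in $C^a$. For $j\in\{0,1,3\}$ and any bounded $\phi$,
$$\int_0^1u\,\Delta^j\,\phi(\gamma^z)\,dy=\int\Psi_j\,\phi\,dx .$$
Here $\Psi_j=q\tilde\Delta^j$ on $[0,1]$ and $\Psi_j=0$ elsewhere, with
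$$q=\{u/(\gamma^z)'\}\circ(\gamma^z)^{-1},\qquad\tilde\Delta=\Delta\circ(\gamma^z)^{-1}.$$
The function $q$ is bounded in $C^b$. The function $\tilde\Delta$ is bounded in $C^{1+a}$ and is $O(\delta)$.

We claim that $(\tilde\Delta^j)'$ has $a$-Hölder constant $O(j\delta^{j-1})$. This is clear for $j=0,1$. For $j=3$, compare $\tilde\Delta'$ with a difference quotient of step $\delta^{1/(1+a)}$ to get $\|\tilde\Delta'\|_\infty\lesssim\delta^{a/(1+a)}$. The $a$-Hölder constant of $\tilde\Delta$ is $O(\delta^{1-a}\|\tilde\Delta'\|_\infty^a)$. Hence that of $\tilde\Delta^2\tilde\Delta'$ is
$$O\big(\delta^2+\delta^{2-a}\|\tilde\Delta'\|_\infty^{1+a}\big)=O(\delta^2).$$

Let $\nabla_e^2\phi(x)=\phi(x+e)-2\phi(x)+\phi(x-e)$. When $x\pm e\in[0,1]$,
$$\nabla_e^2\Psi_j(x)=q(x)\nabla_e^2\tilde\Delta^j(x)+\sum_\pm\{q(x\pm e)-q(x)\}\tilde\Delta^j(x\pm e).$$
The points within $e$ of an endpoint contribute $O(e\delta^j)$ to the $L^1$ norm. Therefore, for $0<e\le1$,
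$$\|\nabla_e^2\Psi_j\|_1\lesssim\varpi_j(e):=\delta^je^b+j\delta^{j-1}e^{1+a}.$$
If $\mu$ is an even signed measure on $[-e,e]$ with total mass zero, then $\mu*\Psi_j=\frac12\int\nabla_x^2\Psi_j\,\mu(dx)$. Thus
$$\Big|\int\Psi_j\,(\mu*\phi)\,dx\Big|\lesssim\varpi_j(e)\,\|\mu\|_{\mathrm{TV}}\,\|\phi\|_\infty.\tag{S5}$$

(II) *Expansion.* Taylor's formula for $F^{[\delta]}$ gives
$$\begin{aligned}&F(\gamma)-F(\hat\gamma)-f(\hat\gamma)\Delta-\tfrac12(F^{[\delta]})''(\hat\gamma)\Delta^2\\&\quad=(\mathcal G_\delta^2F)(\gamma)-(\mathcal G_\delta^2F)(\hat\gamma)-(\mathcal G_\delta^2f)(\hat\gamma)\Delta+\tfrac12\int_0^1(1-z)^2(F^{[\delta]})'''(\gamma^z)\Delta^3\,dz .\end{aligned}$$
Integrate against $u$. For the first three terms on the right, apply (S5) with $\mu$ representing one factor $\mathcal G_\delta$. Their total is
$$O\{\varpi_0(\delta)\delta^{1+a}+\varpi_1(\delta)\delta^a\}=O(\delta^{1+a+b}).$$

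For the last term, use
$$(F^{[e]}-F^{[2e]})'''=(k_e-k_{2e})''*(\mathcal G_e+\mathcal G_{2e})f .$$
By (S5), this difference contributes at most a constant times
$$e^{a-2}\varpi_3(e)\lesssim\delta^3e^{a+b-2}+\delta^2e^{2a-1}\lesssim\delta^{1+a+b},\qquad\delta\le e\le1 .$$
The last inequality uses $b\le a$ and $a+b\le1$. Telescope over $e=\delta,2\delta,4\delta,\dots$ until the scale reaches $[1,2)$. There are $O\{\log(1/\delta)\}$ terms. At the final scale the third derivative is bounded and contributes $O(\delta^3)$.

Finally, $\beta/\lambda$ differs from $(F^{[\delta]})''(\hat\gamma)$ only on a set of $y$ of length $O(\delta)$. That set contributes $O(\delta\cdot\delta^{a-1}\delta^2)=O(\delta^{2+a})$. ∎

### S1.4 Lemma 1

*Proof.* The first assertion is Lemma S1. Let $T_y$ be the operator (S3) for the levels of Step 2, and set $\alpha_y=T_yg_y$. By Lemma S2(a), $\alpha$ is bounded.

(I) *The population weight.* Fix $y$ and let $\alpha_j$ be the iterates (S3) with $\phi=g_y$. They satisfy $\Pi_j(g_y-w_j\alpha_j)=0$. The spaces $V_{h_j}$ decrease with $j$, so $S_{j+1}=S_{j+1}\Pi_j$. Hence, in the supremum norm,
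$$\alpha_{j+1}-\alpha_j=S_{j+1}\{(w_j-w_{j+1})\alpha_j\}=O(\epsilon_j^a),\qquad\alpha_y-\alpha_j=O(\epsilon_j^a).$$
Next, $g_y=\lambda f_1(\gamma_y)\alpha_y^*$, and $\lambda f_1(\gamma_y)-w_1=O(\epsilon_1^a+\delta^a)$. Applying (S1) to $\alpha_1=S_1g_y$ proves (c).

Let $\rho=g_y-w_y\alpha_y$. Then $\Pi_j\rho=\Pi_j(w_j\alpha_j-w_y\alpha_y)=O(\epsilon_j^a)$. With the conventions $\Pi_0=I$ and $\Pi_R=0$,
$$\langle\rho,\Delta_y\rangle=\sum_{j=1}^R\langle\Pi_{j-1}\rho,(I-\Pi_j)\Delta_y\rangle .$$
For $j<R$, smoothness in $l$ gives $\|(I-\Pi_j)\Delta_y\|\lesssim(N\epsilon_j)^{-s/p}$. This also holds for $j=R$, because $(N\epsilon_R)^{-s/p}=\delta$.

The function $\epsilon^a(N\epsilon)^{-s/p}$ is monotone on $[\delta^2,1]$, and $\epsilon_{j-1}/\epsilon_j\le N^{1/R}$. Therefore
$$|\langle g_y-w_y\alpha_y,\Delta_y\rangle|\lesssim N^{1/R}\max(N^{-s/p},\delta^{1+2a})\le N^{-r+1/R}.\tag{S6}$$

We also need regularity of $\alpha$ in $y$. The functions $g$ and $w^\epsilon$ are bounded in $C^b$ in $y$, and
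$$S_{j,y}-S_{j,y'}=S_{j,y}(w_{y'}^{\epsilon_j}-w_y^{\epsilon_j})S_{j,y'} .$$
Induction in (S3) gives $\sup_l\|\alpha(\cdot,l)\|_{C^b}\lesssim1$.

(II) *The estimate of $\Delta^2$.* Suppose $b>0$, and fix $y$. Put $\Sigma_i=\delta^{2-icp/(Rs)}$. Since $cp/s\le1-1/R$, we have $\delta^2\le\Sigma_i\le\delta$. Also $(h_i')^{-p}\le N\Sigma_i$, so $(h_i',\delta)$ is a level.

The input defining $v_i$ has mean $\Pi_{h_i'}D_y$. Its pointwise second moment is $O\{\delta^2+(h_i')^{-p}/m\}=O(\Sigma_i)$. Its inner product with a fixed $\chi$ has variance $O(\|\chi\|^2/m)$. By (S2), $D_y=w_y^\delta\Delta_y+O(\delta^{1+a})$. Lemma S2(a), Lemma S2(d) and (S1) now give
$$\|\mathbb Ev_i-\Delta_y\|_\infty\lesssim\delta^{1+ci/R},\qquad\sup_l\mathbb Ev_i(l)^2\lesssim\Sigma_i,\qquad\operatorname{Var}\langle v_i,\chi\rangle\lesssim\frac Mm\|\chi\|^2 .$$
These bounds also hold for $v_0=0$. By independence of the two sets of copies,
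$$\Delta_y^2-\mathbb E\hat q_y=(\Delta_y-\mathbb Ev_R)\Delta_y+\sum_{i=1}^R(\mathbb Ev_i-\mathbb Ev_{i-1})(\Delta_y-\mathbb Ev_{R-i}).$$
It follows that
$$\|\Delta_y^2-\mathbb E\hat q_y\|_\infty\lesssim\delta^{2+c(1-1/R)},\qquad\sup_l\mathbb E\hat q_y(l)^2\lesssim\max_i\Sigma_i\Sigma_{R-i}\le\delta^{3+1/R}.\tag{S7}$$

Conditioning on one factor of each product gives $\operatorname{Var}\langle v_iv_j',\chi\rangle\lesssim(M/m)\Sigma_R\|\chi\|^2$. Thus $\Xi_y=-\frac12\beta_y(\hat q_y-\mathbb E\hat q_y)$ satisfies
$$\mathbb E\langle\Xi_y,\chi\rangle^2\lesssim\varsigma^2\|\chi\|^2,\qquad\varsigma^2=\frac Mm\,\delta^{2a-cp/s}.\tag{S8}$$
If $s\ge p/2$, then $cp/s\le2c<2a$, so $\varsigma^2=o(n^{-1})$. If $s<p/2$, use $M/m\le1/N$ and $1-c\ge b$ to get
$$\varsigma^2\le\delta^{2+2a+(1-c)p/s}\le\delta^{2(1+\tau)}\le N^{-2r}.$$
When $b=0$, set $H$, $\hat q$, $\beta$, $\Xi$ and $\varsigma$ equal to zero in what follows.

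(III) *Proof of (a).* We have $\mathbb E(H_y^2\mid L)\lesssim\delta^{-3}$. By (S7), for fixed $\phi$,
$$\mathbb E\{\phi(L)^2(Z_y^+-Z_y)^2\}\lesssim\delta^{1/R}\|\phi\|^2,\qquad\mathbb E\{\phi(L)^2(Z_y^+)^2\}\lesssim\|\phi\|^2.\tag{S9}$$

The output $\hat T_y\phi$ depends on $\phi$ only through $\Pi_{h_1}\phi$. Therefore, averaging over $\mathcal B$ alone, the correction term in $\hat\psi$ has mean
$$\int(\hat T_yg_y)(L)\,Z_y^+\,dy .$$
The operator $\hat T_y$ is independent of $\hat q$ and $W$. By (S9) and Lemma S2(a,b), the mean squared deviation of the correction term from this mean is at most
$$\frac Cm\sup_{y,l}\mathbb E\|\hat T_yK_{h_1}(\cdot,l)\|^2\lesssim\frac Nm .$$
Replacing $\hat T_yg_y$ by $\alpha_y$ costs $O(MN/m+n^{-4})$ in mean square. Replacing $Z_y^+$ by $Z_y$ then costs $O(\delta^{1/R})$. This proves (a).

(IV) *Proof of (b).* For a function $\chi$ of $(y,l)$, put
$$\Lambda(\chi)=\frac1m\sum_{i\in\mathcal B}A_i\langle t_i,\chi_{Y_{0i}}\rangle .$$
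Let $\bar D=D-\frac12\beta\,\mathbb E\hat q$, so that $\|\bar D\|_\infty\lesssim\delta$. Then
$$P\hat\psi-\pi\theta=\int\langle g_y,\Delta_y\rangle\,dy-\Lambda(\bar D)-\Lambda(\Xi).$$
Given everything except $\mathcal B$, the variable $\Lambda(\chi)$ has mean $\int\langle\hat T_yg_y,\chi_y\rangle\,dy$. Its conditional variance is at most
$$\frac1m\iint g(y,l)\,\langle\hat T_yK_{h_1}(\cdot,l),\chi_y\rangle^2\,dy\,dl .$$
Recall that $\|K_{h_1}(\cdot,l)\|^2\lesssim N$ and $\|K_{h_1}(\cdot,l)\|_1\lesssim1$. Since $\Xi$ is independent of $\hat T$, (S8) gives
$$\mathbb E\Lambda(\Xi)^2\lesssim\varsigma^2(1+N/m).$$
Lemma S2(a,c) and $\delta^2/\epsilon_{R-1}=\delta^{2/R}$ give
$$\operatorname{Var}\Lambda(\bar D)\lesssim\frac Mm\delta^{2/R}+\frac1m\Big(\delta^2+\frac{MN}m\delta^{2/R}\Big)=o(n^{-1}).$$

It remains to bound the mean. By Lemma S2(a), up to $O(n^{-2})$ it equals
$$\iint(g-w\alpha)\Delta-\iint\alpha\big(D-w\Delta-\tfrac12\beta\Delta^2\big)-\tfrac12\iint\alpha\beta\,(\Delta^2-\mathbb E\hat q).$$
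The first term is bounded by (S6). The second is $O\{\delta^{1+\tau}\log(1/\delta)\}$, by (S2) if $b=0$ and by Lemma S3 if $b>0$. By (S7), the third is at most a constant times
$$\delta^{1+a+c(1-1/R)}\le N^{1/R}\delta^{1+a+\min(b,s/p)}.$$
If $b\le s/p$, the last power is $\delta^{1+\tau}$. Otherwise $a\ge s/p$, and it is at most $\delta^{1+2s/p}=N^{-s/p}$.

All three terms are therefore $O(N^{-r+1/R})$. Since $r<1$, we have $N^{-r+1/R}\le n^{-r+2/R}$. This proves (b). ∎

### S1.5 Theorem 1 and Theorem 2(a)

*Proof.* Condition on a pilot as in Lemma 1, and write $\bar\psi=\psi(\cdot\,;\hat\gamma,\alpha)$. Then
$$(\mathbb P'A)(\hat\theta-\theta)=(\mathbb P'-P)(\bar\psi-A\theta)+(\mathbb P'-P)(\hat\psi-\bar\psi)+(P\hat\psi-\pi\theta).\tag{S10}$$
Assumption 2 gives $\pi\ge1/(1+B)$, and $\mathbb P'A-\pi=o_P(1)$. The function $\bar\psi$ is bounded, so the first term is $O_P(n^{-1/2})$. The second is $o_P(n^{-1/2})$ by Lemma 1(a) and sample splitting. Lemma 1(b) bounds the third. All these bounds are uniform over $\mathcal P$, which proves Theorem 2(a) and Theorem 1(a).

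Now let $r-2/R>1/2$, so that the third term is also $o_P(n^{-1/2})$. Put $\bar\sigma^2=\pi^{-2}\operatorname{Var}(\bar\psi-A\theta)$. Since
$$\operatorname{Var}(\bar\psi-A\theta)\ge\pi\operatorname{Var}\{Y_1-\hat\gamma(Y_0,L)\mid A=1\},$$
Assumption 2 bounds $\bar\sigma$ away from zero. By the Berry–Esseen theorem, $\sqrt{n'}(\hat\theta-\theta)/\bar\sigma$ is asymptotically standard normal, uniformly over $\mathcal P$.

Lemma 1(a,b) gives $\mathbb P'(\hat\psi-\bar\psi)^2=o_P(1)$ and $P(\bar\psi-A\theta)=o(1)$. Chebyshev's inequality for the bounded function $(\bar\psi-A\theta)^2$ then gives $\hat\sigma^2-\bar\sigma^2=o_P(1)$ uniformly. This proves Theorem 1(d).

For (b) and (c), note that $2\tau s>p$ forces $a>0$. Since $h_1\to0$, dominated convergence gives
$$\int\|(I-\Pi_{h_1})\alpha_y^*\|^2\,dy\to0.\tag{S11}$$
By Lemma 1(c), $\alpha\to\alpha^*$ in $L^2$. The inverse bridges differ by $O(\delta)$, so
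$$\int|Z_y(W;\hat\gamma)-Z_y(W;\gamma)|\,dy\lesssim\delta .$$
By (3), $\bar\psi-A\theta\to\pi\,\mathbb{IF}$ in $L^2(P)$. Hence $\bar\sigma^2\to\sigma^2$, and (S10) gives $\hat\theta-\theta=\mathbb P'\mathbb{IF}+o_P(n^{-1/2})$. Because $n'/n\to1$, the average $\mathbb P'$ can be replaced by the full-sample average.

Only (S11) may fail to be uniform. It is uniform when $\alpha^*$ ranges in a totally bounded subset of $L^2$. For $\gamma,\tilde\gamma\in\Gamma$, comparison with a difference quotient gives
$$\|\partial_y(\gamma-\tilde\gamma)\|_\infty\lesssim\|\gamma-\tilde\gamma\|_\infty^{a/(1+a)}.$$
So the derivatives $\partial_y\gamma$ form a totally bounded set. Since $\alpha^*=\omega\,\partial_y\gamma$, total boundedness of the odds suffices. ∎

### S1.6 Lemma S4

Partition $[0,1]^p$ into cubes $\mathcal C$ of side $h$, where $1/h$ is an integer. Consider laws indexed by $z=(z_{\mathcal C})$, with $z_{\mathcal C}\in[-1,1]$, of the form
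$$\frac{dP_z}{dP_0}=1+\sum_{\mathcal C}z_{\mathcal C}\,\mathsf s_{\mathcal C}(W).$$
Here $P_0\mathsf s_{\mathcal C}=0$, and $\mathsf s_{\mathcal C}$ vanishes unless $L\in\mathcal C$. The following is a standard moment-matching bound.

**Lemma S4 (Mixtures).** Suppose $h^{-p}$ grows at most polynomially in $n$, and $nP_0\mathsf s_{\mathcal C}^2\lesssim n^{-\xi}$ for some $\xi>0$. Let $\Psi$ be continuous on $[-1,1]$ and not a polynomial. There are probability measures $\mu_0,\mu_1$ on $[-1,1]$, not depending on $n$, with these properties:

- (a) they have equal means, and $\int\Psi\,d\mu_0\ne\int\Psi\,d\mu_1$;
- (b) the two mixtures of $P_z^n$, with the $z_{\mathcal C}$ drawn independently from $\mu_0$ or from $\mu_1$, have total variation distance tending to zero.

*Proof.* Choose $\ell\ge1$ with $h^{-p}n^{-\xi(\ell+1)/2}\to0$. By the Hahn–Banach and Riesz theorems, some signed measure annihilates all polynomials of degree at most $\ell$ but does not annihilate $\Psi$. Normalize its positive and negative parts to obtain $\mu_0$ and $\mu_1$.

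Take a sample of Poisson size with mean $2n$. Its restrictions to different cubes are independent under each mixture. On one cube, the likelihood ratio $\mathcal L_z=\prod_i\{1+z\,\mathsf s_{\mathcal C}(W_i)\}$ satisfies
$$\mathbb E_0\mathcal L_z\mathcal L_{z'}=e^{\varrho zz'},\qquad\varrho=2nP_0\mathsf s_{\mathcal C}^2 .$$
Therefore
$$\mathbb E_0\Big\{\int\mathcal L_z\,d(\mu_1-\mu_0)\Big\}^2=\sum_{j>\ell}\frac{\varrho^j}{j!}\Big\{\int z^j\,d(\mu_1-\mu_0)\Big\}^2\lesssim\varrho^{\ell+1}.$$
Apply the Cauchy–Schwarz inequality and sum over cubes. The total variation distance is $O(h^{-p}n^{-\xi(\ell+1)/2})$. The Poisson sample has at least $n$ points with probability tending to one, and retaining $n$ of them at random proves (b). ∎

### S1.7 Theorem 2(b)

*Proof.* Each construction below gives two priors whose mixture laws merge in total variation. Under these priors, $\theta$ concentrates at two values, with fluctuations of smaller order than their separation. Any estimator then misses by a third of the separation with probability at least $1/2-o(1)$ under one of the priors.

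Let $\xi\in(0,1/2)$ be arbitrarily small. We obtain separations of orders $n^{-1/2-\xi}$ and $n^{-(1+\xi)s/p}$. When $\tau<1$, we also obtain $n^{-(1+\xi)(1+\tau)s/(2s+p)}$. This suffices, because $\min(r,1/2)=\min(s/p,1/2)$ when $\tau=1$.

Throughout, $L$ is uniform. Unless stated otherwise, $Y_1^{(1)}$ is uniform and independent of everything else, which gives the variance bound in Assumption 2. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^p$. Let $\chi_{\mathcal C}$ be its rescaling to the cube $\mathcal C$.

(I) *The exponent $1/2$.* Let $A$ be a fair coin, independent of independent uniform untreated outcomes. Compare the densities $1$ and $1+d(2y-1)$ for $Y_1^{(1)}$, with $d=n^{-1/2-\xi}$. The two values of $\theta$ differ by $d/6$. The sample laws have Kullback–Leibler divergence $O(nd^2)\to0$.

(II) *The exponent $s/p$.* Take $h^{-p}\asymp n^{1+\xi}$ and $d=h^s$. Given $L=l\in\mathcal C$, let $A$, $Y_0$ and $Y_1^{(0)}$ be independent. Let $Y_0$ be uniform, and set
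$$\Pr(A=0\mid L=l)=\frac{4+z_{\mathcal C}}8,\qquad F_1(x\mid l)=x+\frac{d\,\chi_{\mathcal C}(l)}{4+z_{\mathcal C}}\,x(1-x).$$
Assumption 1 holds with constant $U$, and the odds do not depend on $y$. The inverse of $x\mapsto x+vx(1-x)$ is smooth in $v$ near zero. So $\gamma(y,l)-y$ has $l$-derivatives of order $j\ge0$ of size $O(dh^{-j})$. Thus $P_z\in\mathcal P$ for large $B$.

The joint density of the observed data is $\{4+z_{\mathcal C}+d\chi_{\mathcal C}(l)(1-2y_1)\}/8$ on $A=0$, and $(4-z_{\mathcal C})/8$ on $A=1$. It has the form required by Lemma S4, with $P_0\mathsf s_{\mathcal C}^2\lesssim h^p$. Using $\int\gamma\,dy=\int(1-F_1)\,dx$, we find
$$\theta(P_z)=\frac{d\int\chi}6\cdot\frac{\sum_{\mathcal C}\Psi(z_{\mathcal C})}{\sum_{\mathcal C}(4-z_{\mathcal C})},\qquad\Psi(z)=\frac{4-z}{4+z}.$$
Apply Lemma S4 to $\Psi$. By the law of large numbers, $\theta/d$ converges to different constants under the two priors. The separation is of order $d$.

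(III) *The exponent $(1+\tau)s/(2s+p)$.* Suppose $\tau<1$, so that $a<1$ and $b=\min(a,\kappa)$. Take $h^{2s+p}\asymp n^{-1-\xi}$, and choose $d\asymp h^s$ with $\cos(1/d)=1$. Let $\varphi(x)=x(1-x)(1-2x)$, which integrates to zero. For a small absolute constant $c_0>0$ and $l\in\mathcal C$, define
$$F(x\mid l)=x+c_0d^{1+a}\sin(x/d)+c_0d\,z_{\mathcal C}\chi_{\mathcal C}(l)\varphi(x),\qquad\zeta(y)=c_0d^b\sin(y/d).$$
Then $F$ is a distribution function on $[0,1]$. Its density $f$ lies in $[1/2,3/2]$ and is bounded in $C^a$. The function $\zeta$ is bounded in $C^b$ and integrates to zero.

Let $U=\pm1$ be a fair sign independent of $L$, and let $\Pr(A=1\mid L,U)=(2+U)/4$. Given $(L,U)$ and independently of $A$, let $(Y_0,Y_1^{(0)})$ have density
$$f(y_1\mid L)\Big[1+(U+\tfrac12)\big\{\zeta(y_0)+\zeta(F(y_1\mid L))\big\}\Big].\tag{S12}$$
Given $(L,U)$, both $Y_0$ and $F(Y_1^{(0)}\mid L)$ have density $1+(U+\frac12)\zeta$. So Assumption 1 holds with $\gamma=F^{-1}$.

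The conditional mean of $U+\frac12$ is $0$ among controls and $1$ among the treated. Hence, given $L$, the control outcomes have joint density $f(y_1\mid L)$. The treated baseline density is $1+\zeta$, and $\omega=1+\zeta$. The resulting law $P_z$ has the form required by Lemma S4, with $nP_0\mathsf s_{\mathcal C}^2\lesssim nh^pd^2\lesssim n^{-\xi}$.

To check Assumption 3(a), write $\gamma(y,l)=y+d\,\Upsilon_y\{z_{\mathcal C}\chi_{\mathcal C}(l)\}$, where $\Upsilon=\Upsilon_y(v)$ solves
$$\Upsilon+c_0d^a\sin(y/d+\Upsilon)+c_0v\,\varphi(y+d\Upsilon)=0 .$$
The left side has $\Upsilon$-derivative at least $1/2$. Its derivatives of each positive order in $(\Upsilon,v)$ are bounded uniformly in $y$ and $d$. By implicit differentiation, $\Upsilon_y$ and its derivatives are bounded. Thus $\gamma(y,l)-y$ has $l$-derivatives of order $j$ of size $O(dh^{-j})$, and $\|\gamma(y,\cdot)\|_{C^s}\lesssim1$.

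We next compute the target. The treated baseline distribution function is $y+c_0d^{1+b}\{1-\cos(y/d)\}$, and $\int F\,dx=1/2$. Integrating the survival function of $\gamma(Y_0,L)$ gives
$$\theta(P_z)=c_0d^{1+b}\Big[1-\iint\cos\{F(x\mid l)/d\}\,dx\,dl\Big].$$
The cosine is the real part of
$$\exp\big[i\{x/d+c_0d^a\sin(x/d)\}\big]\cdot\exp\{ic_0z_{\mathcal C}\chi_{\mathcal C}(l)\varphi(x)\}.$$
The first factor is periodic. Its mean $\mathsf m$ is real by symmetry, and
$$\mathsf m=-c_0d^a/2+O(c_0^2d^{2a}),$$
so $|\mathsf m|\asymp d^a$. After its mean is subtracted, this factor has an antiderivative of size $O(d)$. The second factor has a bounded derivative in $x$. Integration by parts yields
$$\theta(P_z)=c_0d^{1+b}\Big\{1-\mathsf m\,h^p\sum_{\mathcal C}\Psi(z_{\mathcal C})+O(d)\Big\},\qquad\Psi(z)=\iint\cos\{c_0z\chi(l)\varphi(x)\}\,dx\,dl .$$
Every even Taylor coefficient of $\Psi$ is nonzero, so $\Psi$ is not a polynomial. Also $d=o(d^a)$. Lemma S4 and the law of large numbers give a separation of order $d^{1+a+b}=d^{1+\tau}$.

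If $\kappa\le a$, then $b=\kappa$ and $P_z\in\mathcal P$, which completes this case.

(IV) *The case $\kappa>a$ of part (III).* Now $b=a$, and $\omega=1+\zeta$ need not be bounded in $C^\kappa$. We repair this by making $U$ a rapidly varying function of $L$.

Partition $[0,1]^p$ into at least $n^4$ equal cubes. Assign independent fair signs to them, and let $U$ be the sign of the cube containing $L$. Keep (S12) and the treatment probabilities.

For each fixed assignment of signs, the odds equal $3$ or $1/3$ and are constant in $y$. The control densities are bounded above and below, and they are bounded in $C^a$ because $\zeta$ is. The bridge is still $F^{-1}$. So the resulting law belongs to $\mathcal P$ and satisfies Assumption 1.

Given that the $n$ covariates fall in distinct cubes of this partition, their signs are independent. Averaging over the signs then gives the same conditional sample law as $P_z^n$. Hence the averaged law is within $n^{-2}$ of $P_z^n$ in total variation.

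Finally, $\pi\theta$ and $\pi$ are averages over these cubes of independent bounded terms, and their means are their values under $P_z$. Thus $\theta=\theta(P_z)+O_P(n^{-2})$, uniformly in $z$. Since $n^{-2}=o(d^{1+\tau})$, the separation and the indistinguishability from part (III) both persist. ∎
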